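# Truncated-SVD Regression, Determinants and Selected Inversion in Nearly Quadratic Time for Sparse, Polynomially Conditioned Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $m\times n$ matrix with $\|A\|_2\le 1$, let $A_k$ be its best rank-$k$ approximation, and put $z=\mathrm{nnz}(A)+m+n$. We give a randomized algorithm that computes, to error $\varepsilon$, the truncated solution $x_k=A_k^\dagger b$, all rank-$k$ leverage scores, and any $z$ prescribed entries of $A_k$ and $A_k^\dagger$. It uses $\tilde O(z\ell)$ bit operations and $\tilde O(z)$ bits of memory. Here $\ell\le n$ is any given index with $\sigma_{\ell+1}\le\sigma_k/2$, and $\ell=n$ is always allowed. We assume $\|b\|_2\le1$, entries of $O(\log(1/\varepsilon))$ bits, and $\sigma_k-\sigma_{k+1}\ge\varepsilon$. The dependence on $1/\varepsilon$ is polylogarithmic.

The main tool is a general result. For a polynomially conditioned $n\times n$ matrix $X$ with $O(\log n)$-bit entries, the determinant and any $\mathrm{nnz}(X)$ entries of the inverse can be computed to inverse-polynomial accuracy in $\tilde O(n\cdot\mathrm{nnz}(X))$ bit operations and nearly linear memory. Under the $k$-cycle hypothesis, the exponents for sparse determinants and for leverage scores cannot be improved.

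## 1 Introduction

Given $A\in\mathbb R^{m\times n}$ with $m\ge n$, and $b\in\mathbb R^m$, the least-squares problem is
$$\min_{x\in\mathbb R^n}\|Ax-b\|_2 .$$
Write the SVD as $A=\sum_{i=1}^n\sigma_iu_iv_i^T$, with $\sigma_1\ge\dots\ge\sigma_n\ge\sigma_{n+1}:=0$. Small singular values amplify the noise in $b$. A classical remedy [16] is to keep only the $k$ largest, which gives
$$A_k=\sum_{i=1}^k\sigma_iu_iv_i^T=U_k\Sigma_kV_k^T,\qquad x_k=A_k^\dagger b=\sum_{i=1}^k\frac{u_i^Tb}{\sigma_i}\,v_i .$$
Assessing the fit takes more than $x_k$. The diagonal entries of $U_kU_k^T$, called the rank-$k$ leverage scores, determine the leave-one-out residuals of the regression on the $k$ components. The diagonal of
$$C_k=V_k\Sigma_k^{-2}V_k^T$$
gives the variances of the coefficients under white noise. For Tikhonov regularization one similarly needs entries of the inverse of $A^TA+\lambda^2I$, and the marginal likelihood needs its determinant.

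Boutsidis and Magdon-Ismail [5] set out to compute $x_k$ in about $\mathrm{nnz}(A)\,k$ time. Their subspace iteration takes $O(\mathrm{nnz}(A)kp+(m+n)k^2)$ arithmetic operations, where $p$ is inversely proportional to $\ln(\sigma_k/\sigma_{k+1})$. Two costs separate this bound from the goal: the dependence on the gap, and the dense linear algebra. Iterating on a larger subspace reduces the first and increases the second. When $k$ is large, or the spectrum is flat near $\sigma_k$, one is left with a dense problem of order $n$, however sparse $A$ is.

**Our contributions.** Theorem 4 computes $\sigma_k$, $x_k$ and the two diagonals above in $\tilde O(z\ell)$ bit operations and $\tilde O(z)$ memory. Here $z=\mathrm{nnz}(A)+m+n$, and $\ell$ is a given index with $\sigma_{\ell+1}\le\sigma_k/2$. The gap at $k$ must be positive, but it enters only polylogarithmically, as does the accuracy. If the singular values follow a fixed power law up to constant factors, one may take $\ell=O(k)$. For every matrix with $z=\tilde O(n)$ and an inverse-polynomial gap, inverse-polynomial accuracy costs $\tilde O(n^2)$.

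The dense linear algebra is replaced by Theorem 5. It approximates the determinant and selected entries of the inverse of any $N\times N$ matrix that can be applied quickly and exactly. Its cost is that of $\tilde O(N)$ matrix-vector products, at a precision logarithmic in the condition number and the accuracy. Theorem 11 gives matching conditional lower bounds for the determinant and the leverage scores.

## 2 Related Work

Oversampled subspace iteration [14] and block Krylov iteration [20] weaken the gap dependence of [5], but they end with a dense eigenproblem. With a sparse starting block, the dense work can be confined to a problem of order $\tilde O(\ell)$. Solving that problem by fast matrix multiplication [26] gives the outputs of Theorem 4 in $\tilde O(z\ell)+\ell^{\omega+o(1)}$ time and $\tilde O(z+\ell^2)$ memory. Here $\omega$ is the matrix multiplication exponent, and a recent preprint gives $\omega\le9/4$ [23]. Theorem 4 removes the terms $\ell^{\omega+o(1)}$ and $\ell^2$. In the worst case for sparse matrices, the time drops from $n^{\omega+o(1)}$ to $\tilde O(n^2)$ and the memory from $\tilde O(n^2)$ to $\tilde O(n)$. We use no fast matrix multiplication.

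A second approach applies a polynomial or rational filter to one vector [11, 2, 17]. These algorithms are given a threshold in place of $k$, and their running times depend polynomially on the inverse gap. We also use a rational filter.

For one sparse, polynomially conditioned linear system, Peng and Vempala [25] and Nie [22] obtained bit complexity below $n^\omega$. Kelner [18] recently reached $\tilde O(n\cdot\mathrm{nnz})$, and his work is the closest to ours. His idea, which we use, is to apply Dixon's lifting [7] after a tiny real perturbation that makes the matrix the identity modulo an integer $R$. Theorem 5 obtains the determinant and, for example, the whole diagonal of the inverse within his bound for a single system, at the price of randomization. Computing that diagonal one column at a time would take $n$ systems. In linear space, Liu, Nguyen and Yang [19] solve one system in $\tilde O(n^2\,\mathrm{nnz})$ time, with no assumption on conditioning.

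Determinants and selected inverse entries are usually found by sparse factorization [10], which becomes dense in the worst case, or by stochastic estimation [15, 21], whose cost is polynomial in $1/\varepsilon$. We know of no earlier nearly quadratic bit bound for either problem at high accuracy.

Theorem 5 also draws on exact linear algebra. Reading a determinant from the denominator of a rational solution goes back to [24, 1]. Random perturbations were used to control invariant factors in [8]. The low-rank structure of the adjugate modulo the determinant underlies Storjohann's inversion of dense integer matrices [28]. We add a perturbation that keeps products fast and provably exposes the full determinant (Lemma 8). We also give a formula that reads a real inverse entry from two streams of lifting digits (Lemma 10).

## 3 Preliminaries

*Basic Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms. Time is counted in bit operations on a random-access machine, and memory in bits.

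*Operators.* A matrix $X$ with at most $z$ rows and at most $z$ columns is a *$(z,L)$-operator* if:

- $2^LX$ has integer entries and $\|X\|\le2^L$;
- we have routines that multiply $X$ and $X^T$ exactly by a vector of $L'$-bit integers, in $\tilde O(z(L+L'))$ time and memory.

Sparse matrices with short dyadic entries are the basic example. A product of $p$ such operators is a $(pz,pL)$-operator. Sums and block matrices of boundedly many operators change the parameters by constant factors.

*Sparse Embeddings.* We use the following result without its usual normalization.

**Lemma 1** (Cohen [6]). *For $\ell\le n$ and $\delta\in(0,1/2)$, one can sample $S\in\{0,\pm1\}^{n\times s}$, with $s=O(\ell\log(\ell/\delta))$ and $O(\log(\ell/\delta))$ nonzeros per row, such that for each fixed $V\in\mathbb R^{n\times\ell}$ with orthonormal columns, $\sigma_\ell(V^TS)\ge1/2$ with probability at least $1-\delta$.*

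*Integer Arithmetic.* Multiplication, division, radix conversion and the extended gcd take nearly linear time, and so does a Toeplitz matrix-vector product [12]. A fraction whose denominator is coprime to $q$ has a well-defined residue modulo $q$.

**Lemma 2** (Rational reconstruction [12, 29]). *If $|a|,|D|\le Y$, $\gcd(D,q)=1$ and $q>2Y^2$, then $a/D$ can be recovered in lowest terms from its residue modulo $q$ in $\tilde O(\log q)$ time.*

*Rational Approximation.* The next lemma is an instance of sinc quadrature [27]. Appendix B proves it.

**Lemma 3.** *Let $0<\xi\le1/100$ and $h=1/\ln(1/\xi)$. For integers $|j|\le3/h^2$ put $t_j=e^{jh}\in[\xi^3,\xi^{-3}]$, and define*
$$r(x)=\frac{2h}{\pi}\sum_j\frac{t_jx}{x^2+t_j^2}.$$
*Then $|r|\le1+\xi$ on $\mathbb R$. For $\xi\le|x|\le1/\xi$ we have $|r(x)-\mathrm{sign}(x)|\le\xi$ and $|xr'(x)|\le\xi$.*

## 4 Main Result

Let $\varepsilon=2^{-\beta}$ be the target error. We run subspace iteration without ever forming the iterated block. The algorithm has three steps.

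1. Draw $S$ from Lemma 1. With $p=30\beta$ and $\mu=(\varepsilon^2/4)^p$, define
$$K=\begin{pmatrix}(A^TA)^pS\\ \mu I_s\end{pmatrix},\qquad H=\begin{pmatrix}A^TA&0\\0&0_{s\times s}\end{pmatrix},\qquad F=K^THK,\qquad G=K^TK .$$
2. Locate $\sigma_k^2$ by bisection, using traces of $\mathcal R(\zeta)=K(F-\zeta G)^{-1}K^T$ at complex shifts $\zeta$.
3. Approximate $C_k$ by a combination of $O(\beta^2)$ matrices $\mathcal R(\zeta)$, and evaluate the required entries.

The matrices $K,F,G$ are kept as expressions in sparse factors, so each can be applied to a vector in $\tilde O(z)$ time. The block $\mu I_s$ keeps $G$ nonsingular.

**Theorem 4.** *Let $\varepsilon=2^{-\beta}$ for an integer $\beta\ge1$, and let $\delta\in(0,1)$. Let $A\in\mathbb R^{m\times n}$, $m\ge n$, and $b\in\mathbb R^m$ have norms at most $1$ and entries in $\varepsilon\mathbb Z$. Put $z=\mathrm{nnz}(A)+m+n$. Suppose we are given $k\le\ell\le n$ with*
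$$\sigma_k-\sigma_{k+1}\ge\varepsilon,\qquad\sigma_{\ell+1}\le\sigma_k/2 .$$
*Let $\Omega$ be a set of positions in the matrices $A_k$, $A_k^\dagger$, $U_kU_k^T$, $V_kV_k^T$ and $C_k$. With probability at least $1-\delta$, the algorithm returns $\sigma_k$ and all entries in $\Omega$ to additive error $\varepsilon$, together with a vector $\tilde x_k$ such that*
$$\|\tilde x_k-x_k\|\le\varepsilon,\qquad\|A\tilde x_k-b\|\le\|Ax_k-b\|+\varepsilon .$$
*It uses $\tilde O(\ell(z+|\Omega|))$ time and $\tilde O(z+|\Omega|)$ memory, where $\tilde O$ hides a polynomial in $\log(m/(\varepsilon\delta))$.*

Steps 2 and 3 need many entries of the inverse of an ill-conditioned matrix that is available only through products. The next theorem supplies them.

**Theorem 5.** *Let $L\ge\max\{10,\log_2z\}$ be an integer. Let $X,P_1,P_2$ be $(z,L)$-operators, where $X$ is $N\times N$, $N\ge2$, and $\|X^{-1}\|\le2^L$. There is an algorithm that, with probability at least $7/8$, returns both*

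- *$\det X$, including its sign, to relative error $2^{-L}$, and*
- *any $z$ prescribed entries of $P_1X^{-1}P_2$, each to additive error $2^{-L}$.*

*It uses $\tilde O(NzL)$ time and $\tilde O(zL)$ memory, where $\tilde O$ hides a polynomial in $\log(zL)$.*

Medians of independent runs reduce the failure probability exponentially. For an integer matrix whose entries and condition number are at most $\kappa$, take $z=\mathrm{nnz}(X)$ and $L=O(\log(N\kappa/\varepsilon))$. The time is then $\tilde O(N\,\mathrm{nnz}(X)\log(\kappa/\varepsilon))$. Taking $X=A^TA+\lambda^2I$ gives the Tikhonov quantities of Section 1.

### 4.1 Proof of Theorem 4

Apply Lemma 1 with failure probability $\delta/2$, and condition on $\sigma_\ell(V_\ell^TS)\ge1/2$. Halving $\varepsilon$ preserves the hypotheses, so we may first arrange that $\varepsilon\le1/(100(m+s))$. Then $\|S\|\le\sqrt{ns}\le1/\varepsilon$. Set
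$$\xi=\varepsilon^4,\qquad\eta=\xi^{14}.$$
Let $\hat A=(A\;\;0)$ have $n+s$ columns, so that $H=\hat A^T\hat A$. Let $\hat V_k$ and $\hat C_k$ be $V_k$ and $C_k$ padded with zeros in the same way.

The matrix $Q=KG^{-1/2}$ has orthonormal columns. With $T=Q^THQ$,
$$\mathcal R(\zeta)=Q(T-\zeta I)^{-1}Q^T. \tag{1}$$
We first replace $Q$ by a nearby basis whose range contains the top singular vectors exactly.

**Lemma 6.** *There is a matrix $Q_*$ with orthonormal columns such that $\|Q_*-Q\|\le\eta$ and $\mathrm{range}(Q_*)\supseteq\mathrm{range}(\hat V_k)$.*

*Proof.* Let $Y=(V_\ell^TS)^\dagger\binom{\Sigma_k^{-2p}}{0}$, so that $\|Y\|\le2\sigma_k^{-2p}$. Since $V_\ell^TS$ has full row rank,
$$(A^TA)^pSY=V_k+\sum_{i>\ell}\sigma_i^{2p}v_iv_i^TSY .$$
Using $\sigma_{\ell+1}\le\sigma_k/2$ and $\sigma_k\ge\varepsilon$, we get
$$\|KY-\hat V_k\|\le2\sigma_k^{-2p}\left(\sigma_{\ell+1}^{2p}\|S\|+\mu\right)\le2\cdot4^{-p}(1/\varepsilon+1)\le\eta/2 .$$
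So every principal angle between $\mathrm{range}(\hat V_k)$ and $\mathrm{range}(Q)$ has sine at most $\eta/2$. The $k$ pairs of principal vectors span mutually orthogonal subspaces. In each of these, rotate the vector from $\mathrm{range}(Q)$ onto its partner. This defines an orthogonal matrix $O$ with $\|O-I\|\le\eta$. Take $Q_*=OQ$. ∎

Let $T_*=Q_*^THQ_*$ and $\mathcal R_*(\zeta)=Q_*(T_*-\zeta I)^{-1}Q_*^T$. The columns of $Q_*^T\hat V_k$ are eigenvectors of $T_*$, with eigenvalues $\sigma_1^2,\dots,\sigma_k^2$. Their orthogonal complement is mapped by $Q_*$ into the orthogonal complement of $\hat V_k$. Hence all other eigenvalues of $T_*$ lie in $[0,\sigma_{k+1}^2]$.

**Lemma 7.** *Let $0\le\mathrm{Re}\,\zeta\le1$ and $\xi^3\le\mathrm{Im}\,\zeta\le\xi^{-3}$. Let $W_1,W_2$ be products of boundedly many factors from $\{I,\hat A,\hat A^T,b\}$. Any $\tilde O(z+|\Omega|)$ entries of $W_1\mathcal R_*(\zeta)W_2$ can be computed to error $\xi^6$, with probability at least $7/8$, within the time and memory bounds of Theorem 4.*

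*Proof.* We have $\|T-T_*\|\le2\eta$. By (1) and the resolvent identity,
$$\|\mathcal R(\zeta)-\mathcal R_*(\zeta)\|\le2\eta\xi^{-3}+2\eta\xi^{-6}\le4\xi^8 .$$
Round $\zeta$ to $x+iy$, with $O(\beta)$ bits and error at most $\eta$. This changes $\mathcal R$ by at most $2\xi^8$.

The real and imaginary parts of $(F-(x+iy)G)^{-1}$ are blocks of the inverse of
$$X=\begin{pmatrix}F-xG&yG\\-yG&F-xG\end{pmatrix}.$$
Since $G\succeq\mu^2I$, we have $\|X^{-1}\|\le\mu^{-2}/y=2^{O(\beta^2)}$.

Put $P_1=I_2\otimes(W_1K)$ and $P_2=I_2\otimes(K^TW_2)$. The matrices $X,P_1,P_2$ are assembled from $O(p)$ sparse factors. They are $(z',L)$-operators with $z'=\tilde O(z+|\Omega|)$ and $L=O(\beta^2)$. Enlarge $L$ by a constant factor so that Theorem 5 applies and $2^{1-L}\le\xi^8$. The order of $X$ is $N=2s=\tilde O(\ell)$, which gives the stated costs. Since $\|W_1\|,\|W_2\|\le1$, the total error is at most $7\xi^8\le\xi^6$. ∎

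We now locate $\sigma_k$. Take $r,h,t_j$ from Lemma 3. For $t\in[0,1]$ put $\zeta_j=t+it_j$ and $w_j=ht_j/\pi$, and define
$$\varphi_t(x)=\frac{1+r(x-t)}2=\frac12+\sum_jw_j\,\mathrm{Re}\frac1{x-\zeta_j}.$$
The sum has $O(\beta^2)$ terms, fewer than $1/\xi$, and $w_j\le\xi^{-3}$. Lemma 7, applied to the $n+s$ diagonal entries, therefore gives
$$c(t):=\mathrm{tr}\,\varphi_t(T_*)=\frac s2+\sum_jw_j\,\mathrm{Re}\,\mathrm{tr}\,\mathcal R_*(\zeta_j)$$
to error at most $\xi$. Here and below, $O(\beta)$ bits suffice for the scalar coefficients. By Lemma 3,
$$\sigma_k^2\ge t+\xi\ \Longrightarrow\ c(t)\ge k-s\xi/2,\qquad\sigma_k^2\le t-\xi\ \Longrightarrow\ c(t)\le k-1+s\xi/2 .$$
If the computed value is at least $k-\frac12$, then $\sigma_k^2>t-\xi$. Otherwise $\sigma_k^2<t+\xi$. Bisection on $[0,1]$ thus keeps $\sigma_k^2$ within $\xi$ of the current interval. After $4\beta$ steps we have a number $\tau\ge0$ with $|\tau-\sigma_k^2|\le2\xi$. Hence $|\sqrt\tau-\sigma_k|\le2\xi/\varepsilon\le\varepsilon/2$.

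Next fix $t=\tau-\varepsilon^2/2$. Since $\sigma_k^2-\sigma_{k+1}^2\ge\varepsilon^2$,
$$\sigma_{k+1}^2+\varepsilon^2/4\le t\le\sigma_k^2-\varepsilon^2/4. \tag{2}$$
Define
$$\psi(x)=\frac{\varphi_t(x)-\varphi_t(0)}x=\sum_j\mathrm{Re}\frac{w_j}{\zeta_j(x-\zeta_j)} .$$
For $x=\sigma_i^2$ with $i\le k$, Lemma 3 and (2) give $|\psi(x)-1/x|\le\xi/\varepsilon^2=\varepsilon^2$. On $[0,\sigma_{k+1}^2]$ they give $|\varphi_t'|\le2\xi/\varepsilon^2$, so $|\psi|\le2\varepsilon^2$ there by the mean value theorem. These two cases cover the spectrum of $T_*$. Therefore
$$\Big\|\sum_j\mathrm{Re}\Big(\frac{w_j}{\zeta_j}\mathcal R_*(\zeta_j)\Big)-\hat C_k\Big\|=\big\|Q_*\psi(T_*)Q_*^T-\hat C_k\big\|\le2\varepsilon^2. \tag{3}$$

Up to zero padding, every remaining output has the form $W_1\hat C_kW_2$ with $W_1,W_2$ as in Lemma 7:
$$x_k=C_kA^Tb,\quad A_k^\dagger=C_kA^T,\quad U_kU_k^T=AC_kA^T,\quad V_kV_k^T=A^TAC_k,\quad A_k=AA^TAC_k .$$
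Since $|w_j/\zeta_j|\le1$, Lemma 7 and (3) give each required entry to error $3\varepsilon^2$. In particular, $\|\tilde x_k-x_k\|\le3\varepsilon^2\sqrt n\le\varepsilon$. The residual bound follows from $\|A\|\le1$.

Lemma 7 is invoked $O(\beta^3)$ times. Repeat each invocation $O(\log(\beta/\delta))$ times with fresh randomness and take medians. All invocations then succeed with probability at least $1-\delta/2$. ∎

### 4.2 Proof of Theorem 5

The notation in this subsection is independent of Section 4.1. Set
$$\Lambda=2^{6L},\qquad R=(50!)^L,\qquad J=4N+3 .$$
Then $2^{214L}\le R\le2^{215L}$, and every prime below $53$ divides $R$.

Draw an $N\times N$ Toeplitz matrix $E=(e_{i-j})$ and vectors $f,g\in\mathbb Z^N$. The numbers $e_i$ and the coordinates of $f$ and $g$ are independent and uniform in $\{0,\dots,\Lambda-1\}$. Define the integer quantities
$$B=2^{13L}X+E,\qquad M=I+RB,\qquad D=\det M,\qquad a=g^T\mathrm{adj}(M)f .$$
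As in [18], $M\equiv I\pmod R$. In particular $D\equiv1\pmod R$.

Over the reals, $M$ is nearly a multiple of $X$. Put $X'=M/(2^{13L}R)$. Since $N\le z\le2^L$, we have $\|X'-X\|\le2^{-13L}N\Lambda\le2^{-6L}$. Hence $\|X'^{-1}\|\le2^{L+1}$, and
$$\|P_1(X'^{-1}-X^{-1})P_2\|\le2^{1-2L},\qquad\Big|\frac{\det X'}{\det X}-1\Big|\le(1+2^{-5L})^N-1\le2^{1-4L}. \tag{4}$$
We will also use
$$\|B\|\le2^{15L},\qquad\|M\|\le R^2,\qquad\|M^{-1}\|\le1/R,\qquad|D|\le R^{2N}.$$

For a prescribed position, let $p_1^T$ be the corresponding row of $2^LP_1$, and let $p_2$ be the corresponding column of $2^LP_2$. These are integer vectors of norm at most $2^{2L}$. That entry of $P_1X'^{-1}P_2$ equals $2^{11L}R\,\theta$, where
$$\theta=p_1^TM^{-1}p_2 .$$
Since $\|f\|,\|g\|\le2^{7L}$,
$$|\theta|,\quad|p_1^TM^{-1}f|,\quad|g^TM^{-1}p_2|,\quad|g^TM^{-1}f|\ \le\ 2^{14L}/R<1/4. \tag{5}$$

The randomness is needed only to prevent cancellation in the fraction $g^TM^{-1}f=a/D$.

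**Lemma 8.** *With probability at least $7/8$, $\gcd(a,D)=1$.*

The proof is in Appendix A. Assume this event from now on.

Next we record the form of Dixon's lifting that we need. The reversal in it is the checkpointing device of [13].

**Lemma 9.** *Given an integer $0\le c<R^J$, let $x=\sum_{j<J}x_jR^j$, with $x_j\in\{0,\dots,R-1\}^N$, solve $Mx\equiv cf\pmod{R^J}$. The vectors $x_j$ can be listed in increasing or in decreasing order of $j$, in $\tilde O(NzL)$ time and $\tilde O(zL)$ memory. The same holds with $M^T,g$ in place of $M,f$.*

*Proof.* Write $c=\sum_jc_jR^j$ in base $R$. Starting from $r_0=0$, put
$$x_j=(r_j+c_jf)\bmod R,\qquad r_{j+1}=(r_j+c_jf-Mx_j)/R .$$
The division is exact because $M\equiv I\pmod R$. By induction,
$$M\sum_{i<j}x_iR^i+R^jr_j=(c\bmod R^j)\,f .$$
This proves correctness. It also gives $\|r_j\|\le\|f\|+\sqrt N\|M\|\le R^3$. So a state $r_j$ occupies $O(NL)$ bits. A step needs one product with $X$ and one with $E$, and costs $\tilde O(zL)$.

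To list an interval of indices backward from its first state, advance a copy of that state to the midpoint. List the second half recursively, and then the first half. This takes $O(J\log J)$ steps and stores $O(\log J)$ states. ∎

We can now compute the determinant. Let $y=\sum_{j<J}y_jR^j$ solve $M^Ty\equiv g\pmod{R^J}$. The $J$ numbers $f^Ty_j$ give $f^Ty$, which is congruent to $a/D$ modulo $R^J$. By (5), $|a|\le|D|\le R^{2N}$. Lemma 2 and coprimality therefore recover $(a,D)$ up to a common sign. The congruence $D\equiv1\pmod R$ fixes that sign. We return $\det X'=D/(2^{13L}R)^N$, rounded to $2L$ significant bits. By (4), this has the required accuracy.

We turn to the entries. Since $\gcd(a,D)=1$, we can compute integers $u,v$ with
$$au+Dv=R^J,\qquad0\le u<|D| .$$
Let $x=\sum_{j<J}x_jR^j$ solve $Mx\equiv-uDf\pmod{R^J}$. The two vectors $x$ and $y$ do not depend on the position, and together they determine every entry.

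**Lemma 10.** *Modulo $1$, the real number $(p_1^Tx)(p_2^Ty)/R^J$ is within $R^{-3}$ of $\theta$.*

*Proof.* Let $\alpha_1=p_1^TM^{-1}f$, $\alpha_2=g^TM^{-1}p_2$ and $\rho=-uD\alpha_1\alpha_2$. By the Schur complement formula,
$$w:=\det\begin{pmatrix}M&f&p_2\\g^T&0&0\\p_1^T&0&0\end{pmatrix}=D\det\begin{pmatrix}a/D&\alpha_2\\\alpha_1&\theta\end{pmatrix}=a\theta-D\alpha_1\alpha_2 .$$
Both $w$ and $D\theta$ are integers. Hence so is
$$R^J\theta+\rho=(au+Dv)\theta-uD\alpha_1\alpha_2=uw+v\,D\theta .$$
Reduce this integer modulo $R^J$. The denominators of $\theta,\alpha_1,\alpha_2$ divide $D$, which is coprime to $R$. So $R^J\theta\equiv0$. By the definitions of $x$ and $y$, also $\rho\equiv(p_1^Tx)(p_2^Ty)$.

The integers $R^J\theta+\rho$ and $(p_1^Tx)(p_2^Ty)$ therefore differ by a multiple of $R^J$. Divide by $R^J$, and note that (5) gives $|\rho|\le D^2\le R^{J-3}$. ∎

Only the leading digits of this product matter. Expand it as
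$$\frac{(p_1^Tx)(p_2^Ty)}{R^J}=\sum_{i,j}(p_1^Tx_i)(p_2^Ty_j)R^{i+j-J}.$$
Terms with $i+j\ge J$ are integers. Each factor $p_1^Tx_i$ or $p_2^Ty_j$ has absolute value at most $2^{3L}R$. So the terms with $i+j\le J-5$ total at most $2J\,2^{6L}R^{-3}\le R^{-2}/2$ in absolute value. By Lemma 10, the remaining sum
$$\sum_{d=1}^4R^{-d}\sum_{i+j=J-d}(p_1^Tx_i)(p_2^Ty_j) \tag{6}$$
is within $R^{-2}$ of $\theta$ modulo $1$.

Since $|\theta|<1/4$, reducing (6) into $[-\frac12,\frac12)$ gives $\theta$ to error $R^{-2}$. Multiply by $2^{11L}R$ and round to a multiple of $2^{-2L}$. By (4), the result is within $2^{1-2L}+2^{11L}/R+2^{-2L}\le2^{-L}$ of the required entry.

It remains to evaluate (6) at all positions simultaneously. By Lemma 9, list the $x_i$ in increasing order and the $y_j$ in decreasing order, keeping a window of four consecutive $y_j$. At each step, compute $2^LP_1x_i$ and $2^LP_2^Ty_j$, and update four $O(L)$-bit accumulators per position. There are $J=O(N)$ steps, each costing $\tilde O(zL)$. All other work is nearly linear-time arithmetic on a constant number of $O(NL)$-bit integers. The total is $\tilde O(NzL)$ time and $\tilde O(zL)$ memory. ∎

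## 5 Lower Bound: The Exponents are Conditionally Optimal

The *$k$-cycle hypothesis* [4] concerns directed graphs with $e$ edges. We write $h$ for the cycle length, since $k$ is our rank. In its randomized form, the hypothesis says that for every $\eta>0$ there is an $h$ such that $h$-cycles cannot be detected in $O(e^{2-\eta})$ time.

We show that a polynomial improvement of either upper bound would refute it, even on well-conditioned inputs. Part (b) extends to long cycles the reduction from triangle detection in [21]. The theorem makes no claim about computing $x_k$ alone.

**Theorem 11.** *Fix $0<\eta\le c\le1$. Suppose that a bounded-error algorithm does one of the following, where $\tilde O$ hides a polynomial in $\log(z/\varepsilon)$.*

*(a) On all inputs of Theorem 4 with $\ell=k\le z^c$, it returns the diagonal of $U_kU_k^T$ to error $\varepsilon$ in $\tilde O(z^{1+c-\eta})$ time.*

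*(b) For all $X$ with $z$ nonzero entries, all in $\varepsilon\mathbb Z$, and $\|X-I\|\le1/2$, it returns $\det X$ to relative error $\varepsilon$ in $\tilde O(z^{2-\eta})$ time.*

*Then, for every fixed $h\ge3$, directed $h$-cycles can be detected with bounded error in $\tilde O(e^{2-\eta})$ time.*

*Proof.* We may assume that the graph has at most $2e$ vertices. As in [3], color the vertices randomly by $\mathbb Z/h$, and keep only the edges that increase the color by one. A given $h$-cycle survives with probability at least $h^{-h}$. Every remaining closed walk of length $h$ is a simple cycle. A constant number of repetitions therefore reduces the problem to the colored graph.

Put $n=4e$. Let $\theta$ be the largest power of two not exceeding $(2n)^{-h-2}$, and set $\varepsilon=\theta^h/8$.

(a) Split each vertex $v$ of color $0$ into $v$, which keeps its outgoing edges, and $v'$, which receives its incoming edges. This gives a graph with layers $0,\dots,h$. Pad it with isolated vertices to order $n$, and let $W$ be its undirected adjacency matrix. A walk from $v$ to $v'$ has length at least $h$, and a walk of length exactly $h$ advances one layer at each step. So the number $\nu_v$ of such walks is the number of $h$-cycles through $v$.

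Partition layer $0$ into $O(e^{1-c})$ groups of size at most $e^c$. For a group of size $k$, let $\Delta$ be its diagonal indicator matrix, and put $A_0=\Delta+\theta W$. Since $\|W\|\le n$, exactly $k$ eigenvalues of $A_0$ lie within $\theta n$ of $1$. The others lie within $\theta n$ of $0$. The projector onto the top $k$ singular vectors is therefore
$$\Pi=\sum_{j\ge0}\frac{\theta^j}{2\pi i}\oint_{|\zeta-1|=1/2}(\zeta I-\Delta)^{-1}\big(W(\zeta I-\Delta)^{-1}\big)^j\,d\zeta .$$
The $j$th term has norm at most $(2\theta n)^j$.

Take $v$ in the group and consider position $(v,v')$. The terms with $j<h$ vanish there. For $j=h$, each walk contributes $\theta^h$ times the residue of $(\zeta-1)^{-1}\zeta^{-h}$ at $1$, which equals $1$. Hence
$$|\Pi_{vv'}-\theta^h\nu_v|\le2(2\theta n)^{h+1}\le\theta^h/4 .$$

To move this information onto the diagonal, pair each $v$ with $v'$, and pair the other vertices arbitrarily. Let $Z$ act on each pair as $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, and put $A=ZA_0/2$. Since $Z/\sqrt2$ is orthogonal, $A$ satisfies the hypotheses of Theorem 4 with $\ell=k$ and $e\le z=O(e)$. Its leverage scores at $v$ and $v'$ are
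$$\tfrac12(\Pi_{vv}+\Pi_{v'v'})\pm\Pi_{vv'} .$$
Their computed values give $\theta^h\nu_v$ to error $3\theta^h/8$, which determines $\nu_v$. With $O(\log e)$ repetitions per group, the total time is $\tilde O(e^{1-c}\cdot e^{1+c-\eta})=\tilde O(e^{2-\eta})$.

(b) Now let $W$ be the directed adjacency matrix of the colored graph, padded to order $n$, and put $X=I-\theta W$. Then
$$-\ln\det X=\sum_{j\ge1}\theta^j\,\mathrm{tr}(W^j)/j .$$
The terms with $j<h$ vanish, and the term $j=h$ is $\theta^h$ times the number of $h$-cycles. Since $\mathrm{tr}(W^j)\le n^j$, the later terms total at most $2(\theta n)^{h+1}\le\theta^h/4$. A relative error $\varepsilon$ changes the logarithm by less than $\theta^h/4$. One call therefore determines the number of cycles. ∎

## 6 Numerical Illustration

The mechanism of Theorem 5 can be checked by hand, with parameters much smaller than those in the proof. Take
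$$R=10,\qquad J=8,\qquad M=\begin{pmatrix}21&10\\10&31\end{pmatrix},\qquad f=g=\binom10 .$$
Lifting gives $y=(7985481,\ 23230490)^T$. Rational reconstruction of the first coordinate returns $31/551$, so $a=31$ and $\det M=551$.

Since $31\cdot288+551\cdot181472=10^8$, we have $u=288$, and the second coordinate of $x$ is $2880$. Multiplying the second coordinates of $x$ and $y$ gives
$$2880\cdot23230490/10^8\equiv0.0381120\pmod1 .$$
The true value is $(M^{-1})_{22}=21/551=0.0381125\ldots$. This entry lies in neither the row nor the column for which we solved.

## A Proof of Lemma 8

In this appendix $p$ denotes a prime. Call $p$ *bad* if it divides both $a$ and $D$. Since $D\equiv1\pmod R$, a bad prime does not divide $R$, so we consider only $p\ge53$. Each random parameter takes any given residue modulo $p$ with probability at most
$$q_p=1/p+1/\Lambda .$$

Let $d_p$ be the nullity of $M$ over $\mathbb F_p$. If $d_p=0$, then $p$ is not bad. If $d_p=1$, then $\mathrm{adj}(M)\equiv w_1w_2^T$ for nonzero $w_1,w_2\in\mathbb F_p^N$, and so $a\equiv(g^Tw_1)(w_2^Tf)$. Thus
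$$\Pr[\,p\text{ is bad}\mid M\,]\le2q_p\qquad\text{when }d_p=1. \tag{7}$$

*Small primes: $p\le\Lambda/(N+1)$.* Fix a nonzero $w\in\mathbb F_p^N$. The equation $Mw=0$ prescribes the value of $Ew$. Let $j_0$ be the first index with $w_{j_0}\ne0$. Then $(Ew)_i$ equals $e_{i-j_0}w_{j_0}$ plus terms involving only parameters of smaller index.

Expose the parameters in increasing order of index. Each of the $N$ equations fixes the residue of a new parameter, so $\Pr[Mw=0]\le q_p^N$. Summing over $w$ gives
$$\mathbb E\,[\,p^{d_p}-1\,]\le(pq_p)^N .$$
For every value of $d_p$,
$$\Pr[\,p\text{ is bad}\mid M\,]\le2q_p\,\frac{p^{d_p}-1}{p-1}.$$
Indeed, both sides vanish when $d_p=0$, this is (7) when $d_p=1$, and the right side exceeds $1$ when $d_p\ge2$. Taking expectations,
$$\Pr[\,p\text{ is bad}\,]\le\frac{2(1+p/\Lambda)^{N+1}}{p(p-1)}\le\frac{2\exp(1)}{p(p-1)} .$$
The sum over $p\ge53$ is at most $2\exp(1)/52<0.105$.

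*Large primes: $p>\Lambda/(N+1)$.* Here $q_p\le(N+2)/\Lambda$. There are too many such primes for a direct union bound. As in Ekedahl's sieve [9], we first confine them to the divisors of one nonzero integer.

Write $B=B_0+e_0I$, where $B_0$ is independent of $e_0$. Let $\chi(t)=\det(tI+B_0)$, and let $\Gamma$ be the discriminant of $\chi$. As a polynomial in the parameters $e_i$ with $i\ne0$, $\Gamma$ has degree at most $N(N-1)$. Its homogeneous part of that degree is the discriminant of $\det(tI+E-e_0I)$. This part is nonzero, because the cyclic shift is a Toeplitz matrix with zero diagonal and distinct eigenvalues. By the Schwartz–Zippel lemma, $\Pr[\Gamma=0]\le N^2/\Lambda$.

Fix $B_0$ with $\Gamma\ne0$. Then $|\Gamma|\le(2\|B_0\|)^{N(N-1)}\le R^{N^2}$, so $\Gamma$ has at most $N^2\log_2R$ prime factors. Modulo $p$,
$$M\equiv R\big(B_0+(e_0+R^{-1})I\big).$$
If $d_p\ge2$, then $e_0+R^{-1}$ is a multiple root of the monic polynomial $\chi$ over $\mathbb F_p$. In particular $p\mid\Gamma$. For each large prime dividing $\Gamma$, the probability over $e_0$ that $e_0+R^{-1}$ is a root of $\chi$ is at most $Nq_p$. Hence
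$$\Pr[\,d_p\ge2\text{ for some large }p\,]\le\frac{N^2+N^3(N+2)\log_2R}{\Lambda}.$$

Finally, fix $M$. The nonzero integer $D$ has at most $2N\log_2R$ prime factors. By (7), the probability that some large prime with $d_p=1$ is bad is at most $4N(N+2)\log_2R/\Lambda$.

Since $2\le N\le2^L$ and $L\ge10$, the large primes together contribute at most
$$5N^4\log_2R/\Lambda\le1075\,L\,2^{-2L}<0.011 .$$
The probability that any prime is bad is therefore below $0.116<1/8$. ∎

## B Proof of Lemma 3

The function $r$ is odd, so let $x=e^u>0$. Then
$$r(e^u)=\frac h\pi\sum_{|j|\le3/h^2}\mathrm{sech}(u-jh),$$
and $xr'(x)$ is the derivative of this expression in $u$. The Fourier transform of $\mathrm{sech}$ at frequency $y$ is $\pi\,\mathrm{sech}(\pi y/2)$. Poisson summation therefore gives
$$\frac h\pi\sum_{j\in\mathbb Z}\mathrm{sech}(u-jh)=1+2\sum_{\nu\ge1}\mathrm{sech}(\pi^2\nu/h)\cos(2\pi\nu u/h).$$
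We have $\mathrm{sech}(\pi^2\nu/h)\le2\xi^{9\nu}$. So the full sum differs from $1$, and its derivative differs from $0$, by at most
$$8\pi\ln(1/\xi)\sum_{\nu\ge1}\nu\,\xi^{9\nu}\le\xi/2 .$$
The terms omitted from $r$ are positive, so $0\le r(e^u)\le1+\xi$ for every $u$.

If $|u|\le\ln(1/\xi)$, then each omitted term has $|u-jh|\ge2\ln(1/\xi)$. These terms total at most
$$\frac h\pi\cdot\frac{4\xi^2}{1-e^{-h}}\le3\xi^2\le\xi/2 .$$
Their derivatives obey the same bound, because $|\mathrm{sech}'|\le\mathrm{sech}$. This proves the two remaining estimates. ∎
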